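# ROBUST GENERALIZED DIFFERENTIALS OF NON-LIPSCHITZ FUNCTIONS: TRANSFINITE LOWER BOUNDS AND THE SMALLEST CONSTRUCTION

Claude

*Autonomous unpublished manuscript*

This article determines how much of the theory of generalized differentials in Kruger's paper [1] can be retained for non-Lipschitz functions on infinite-dimensional Banach spaces. Properties 2), 4), 13), and 5) of [1] say that the lower generalized semidifferential $D^-\varphi$ agrees with the convex subdifferential, contains zero at a local minimum, obeys a sum rule, and is *robust*: a further passage to the limit adds nothing to it. Property 9) places it inside Clarke's generalized gradient. Property 17), due to Ioffe [2], says that no construction with the first four properties is smaller. In finite dimensions all of this is true.

We show that in infinite dimensions no definition has the first five properties together. On every separable infinite-dimensional Banach space we construct a continuous function for which Clarke's necessary condition for a minimum rejects *every* point, while each subdifferential with the first four properties equals the *whole dual space at every point*. For any prescribed countable ordinal $\alpha$, the function can be chosen so that the $\alpha$-th iterate of the limiting operation of [1] also rejects every point. Up to a linear term, it can have any modulus of continuity $\omega$ with $\omega(t)/t\to\infty$ as $t\to0$. In particular, property 5) is false in the generality stated in [1]. The proofs of the necessary conditions in [1] do not refer to that property.

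We then give up the comparison with Clarke's gradient and find the smallest subdifferential of lower semicontinuous functions that has the other four properties. Here the Banach space is arbitrary, and robustness refers to bounded nets, or equivalently to sequences if the space is separable. The resulting necessary condition says that there is no upper semicontinuous field of compact sets supplying directions of descent at unit rate. In infinite dimensions this condition is not a Borel property of the function.

Robustness is known for Lipschitz functions, and under related compactness assumptions, in reflexive and more generally in weakly compactly generated Asplund spaces [5-7]. The closest negative results known to us are Fitzpatrick's example of a limiting normal cone in $\ell_2$ that is not norm closed [7, Example 1.7], and the convex subdifferentials with nonclosed graphs in [8]. The first exhibits one additional step at one point, and the missing element is still a Clarke normal. The second depends on unbounded nets. Ioffe's infinite-dimensional theory [3, 4] also contains minimality theorems. Its $G$-subdifferential lies in Clarke's gradient, so our example shows that it is not robust on non-Lipschitz functions in the present sense.

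Several ingredients are classical. Our trees of functionals extend von Neumann's example $e_m+me_n$, as in the theory of transfinite weak* sequential closures [9]. Infinitesimal decrease along a set-valued field is a standard notion of control theory [10]. Lemma 2 adds a parameter to the usual proof of the Banach–Dieudonné theorem, and the use of finite-dimensional subspaces in the sum rule follows Ioffe.

Section 1 contains the definitions. The example is constructed in Sec. 2, the smallest robust subdifferential in Sec. 3, and its complexity is studied in Sec. 4.

Throughout, $X$ is a real Banach space, and $B$ and $B^*$ are the closed unit balls of $X$ and $X^*$. The dual carries the weak* topology. As in [1], $\operatorname{cl}A$ is the set of weak* limit points of bounded sequences from $A\subset X^*$. Functions $\varphi:X\to(-\infty,+\infty]$ are lower semicontinuous. The set where $\varphi$ is finite, with the metric $\max\{\|x-y\|,|\varphi(x)-\varphi(y)|\}$, is denoted by $X_\varphi$, and its closed balls by $U_\varphi(x,\varepsilon)$.

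## 1. ROBUST SUBDIFFERENTIALS

For $x\in X_\varphi$ and $\varepsilon\ge0$, let $\partial^-_\varepsilon\varphi(x)$ consist of the $x^*\in X^*$ such that
$$\liminf_{y\to x}\frac{\varphi(y)-\varphi(x)-\langle x^*,y-x\rangle}{\|y-x\|}\ge-\varepsilon .$$
The elements of $\partial_0^-\varphi(x)$ are the Fréchet subgradients. The construction of [1] is
$$D^-\varphi(x)=\bigcap_{\varepsilon>0}\operatorname{cl}\bigcup\,[\partial_\varepsilon^-\varphi(y):y\in U_\varphi(x,\varepsilon)].$$
For continuous $\varphi$, Clarke's generalized gradient $\partial_C\varphi(x)$ consists of the $x^*$ such that, for all $h\in X$,
$$\langle x^*,h\rangle\le\sup_{\eta>0}\ \limsup_{y\to x,\ t\downarrow0}\ \inf_{\|h'-h\|\le\eta}\frac{\varphi(y+th')-\varphi(y)}{t};\tag{1}$$
see [11].

By a *subdifferential* we mean any rule assigning a set $\partial\varphi(x)\subset X^*$ to each $\varphi$ and each $x\in X_\varphi$. We consider the following properties.

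S1) If $\varphi$ is convex, then $\partial\varphi(x)$ is the subdifferential of convex analysis.

S2) If $\varphi$ has a local minimum at $x$, then $0\in\partial\varphi(x)$.

S3) If $\varphi_2$ is Lipschitz near $x$, then $\partial(\varphi_1+\varphi_2)(x)\subset\partial\varphi_1(x)+\partial\varphi_2(x)$.

S4) If a net $x_\nu$ converges to $x$ in $X_\varphi$, and a bounded net $x^*_\nu\in\partial\varphi(x_\nu)$ converges to $x^*$, then $x^*\in\partial\varphi(x)$.

S4′) The same holds with sequences in place of nets.

We call S4) *robustness* and S4′) *sequential robustness*. They are equivalent for separable $X$, since bounded subsets of $X^*$ are then metrizable. Property 5) of [1] implies S4′), and our negative results use only S4′). The Remark at the end explains why the literal form of property 5) cannot be used in a positive result.

A natural attempt to obtain robustness is to repeat the passage to the limit. Put $D_1\varphi=D^-\varphi$ and, for ordinals $\alpha>1$,
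$$D_\alpha\varphi(x)=\bigcap_{\varepsilon>0}\operatorname{cl}\bigcup\,[D_\beta\varphi(y):1\le\beta<\alpha,\ y\in U_\varphi(x,\varepsilon)].$$
There is also a sequential version. Put $L_0\varphi=\partial_0^-\varphi$. For $\alpha\ge1$, let $L_\alpha\varphi(x)$ consist of the limits of sequences $x_k^*\in\bigcup_{\beta<\alpha}L_\beta\varphi(x_k)$ with $x_k\to x$ in $X_\varphi$. In an Asplund space, $L_1$ is the limiting subdifferential of [6, 7]. Both families increase with $\alpha$, and $L_\alpha\varphi\subset D_\alpha\varphi$ for $\alpha\ge1$.

If $X$ is separable and $\varphi$ is locally Lipschitz, then $D_\alpha\varphi=D^-\varphi$ for all $\alpha\ge1$. Indeed, the sets involved are locally bounded, so $\operatorname{cl}$ is a metric closure on them and is idempotent.

We record two consequences of the axioms. By S1)–S3), if $\psi$ is convex and Lipschitz, then
$$\varphi+\psi\text{ has a local minimum at }y\quad\Longrightarrow\quad0\in\partial\varphi(y)+\partial\psi(y).\tag{2}$$
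Let $x^*\in\partial_0^-\varphi(x)$. Applying (2) to $\psi=-x^*+\varepsilon\|\cdot-x\|$, we see that $\partial\varphi(x)$ meets $x^*+\varepsilon B^*$ for every $\varepsilon>0$. Under S4′) this gives $x^*\in\partial\varphi(x)$. By transfinite induction, S1)–S3) and S4′) therefore imply
$$L_\alpha\varphi(x)\subset\partial\varphi(x)\quad\text{for every ordinal }\alpha.\tag{3}$$

## 2. A TRANSFINITE LOWER BOUND

Fix a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ such that $\omega(t)\to0$ and $\omega(t)/t\to\infty$ as $t\downarrow0$. We say that a function is *of class $\omega$* if it is the sum of a continuous linear functional and a bounded function $g$ with $|g(x)-g(y)|\le\omega(\|x-y\|)$ for all $x,y$.

**THEOREM 1.** Let $X$ be separable and infinite-dimensional, and let $\alpha\ge1$ be a countable ordinal. There is a function $f$ of class $\omega$ such that, at every $x\in X$,

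a) all elements of $D_\alpha f(x)\cup\partial_Cf(x)$ have norm at least $1/2$;

b) $L_{\alpha+2}f(x)=X^*$.

If $X$ is nonseparable, there is a function $f$ of class $\omega$ that satisfies a) at every point and has $0\in L_{\alpha+1}f(0)$.

Together with (3), the theorem gives the following result.

**COROLLARY 1.** On an infinite-dimensional Banach space, no subdifferential with properties S1)–S3) and S4′) is contained in Clarke's gradient for all functions of class $\omega$. If the space is separable, there is one such function $f$ with $0\notin\partial_Cf(x)$ and $\partial f(x)=X^*$ for every $x$ and every such subdifferential $\partial$.

A multifunction with sequentially closed graph that contains $L_0f$ contains every $L_\beta f$. Hence iteration does not restore robustness at any fixed countable stage.

**COROLLARY 2.** On an infinite-dimensional Banach space, none of the constructions $D_\alpha$ and $L_\alpha$, with $\alpha\ge1$ countable, is sequentially robust on the functions of class $\omega$.

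By the observation on Lipschitz functions in Sec. 1, the assumption on $\omega$ cannot be relaxed to admit $\omega(t)=Ct$ in the separable case.

The function will be a linear functional with many small, narrow pits. The slopes of their walls produce arbitrary functionals after sufficiently many passages to the limit. Before that stage, one can always move along the relevant pits in a direction that decreases the linear functional.

**Proof of Theorem 1.** *Step 1. Coordinates.* Every infinite-dimensional $X$ has a biorthogonal sequence $(e_k,e_k^*)$ with $\|e_k\|=1$ and $e_k^*\to0$ weak*. We recall the argument.

The Josefson–Nissenzweig theorem [12, Chap. XII] gives a weak* null sequence $a_m^*$ of norm one. Suppose that the pairs with indices $i<k$ have been chosen, and put $Px=\sum_{i<k}\langle e_i^*,x\rangle e_i$. Then $\|a_m^*\circ P\|\to0$. For large $m$, the distance from $a_m^*$ to $\operatorname{span}\{e_i^*:i<k\}$ exceeds $1/3$. Otherwise a subsequence of the nearest points would converge in norm to a functional of norm at least $2/3$, whereas weak* lower semicontinuity of the norm bounds its norm by $1/3$.

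This distance is the norm of $a_m^*$ on $\ker P$. We can therefore take $m>k$ with $\|a_m^*\circ P\|<1/k$ and a unit vector $e_k\in\ker P$ with $\langle a_m^*,e_k\rangle>1/3$. It remains to put $e_k^*=(a_m^*-a_m^*\circ P)/\langle a_m^*,e_k\rangle$.

Let $T_1,T_2,\dots$ be disjoint copies of the tree of finite sequences of positive integers. Each node has infinitely many children, and each node other than a root has one parent. Reindex the biorthogonal system by $0$ and by all the nodes. Fix numbers $\varepsilon_s>0$, one for each node, with
$$\sum_s\varepsilon_s\le\frac18 .$$

*Step 2. Pits.* Suppose that a closed ball and a functional have been assigned to the root of $T_j$. We extend this assignment to balls $Q_s=y_s+r_sB$ and functionals $w_s$ for all $s\in T_j$. If $s$ is a child of $u$, put
$$R_u=\frac{1+\|w_u\|}{\varepsilon_u},\qquad w_s=w_u+R_ue_s^*.\tag{4}$$
Choose the balls of the children of $u$ pairwise disjoint and contained in $Q_u\setminus\{y_u\}$, with centers tending to $y_u$ and radii in $(0,1]$ tending to zero. Balls of incomparable nodes are then disjoint. As $s$ runs through the children of $u$,
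$$y_s\to y_u\text{ in norm},\qquad w_s\to w_u\text{ weak*}.\tag{5}$$

For each node $s$ other than a root, define
$$b_s(x)=\min\{0,\ |\langle w_s,x-y_s\rangle|+\varepsilon_s(\|x-y_s\|-r_s)\}.$$
The set $O_s=\{b_s<0\}$ is open and convex, $y_s\in O_s\subset Q_s$, and $b_s$ is convex on $O_s$. The function $b_s$ has Lipschitz constant at most $\|w_s\|+\varepsilon_s$ and takes values in $[-\varepsilon_sr_s,0]$.

Choose $t_s>0$ with $(\|w_s\|+\varepsilon_s)t\le\varepsilon_s\omega(t)$ for $t\le t_s$, and impose the further restriction $r_s\le\omega(t_s)$. Then $b_s$ has modulus of continuity $\varepsilon_s\omega$.

Suppose that in each tree we have selected a set of pairwise incomparable nodes other than the root, called *leaves*. Put
$$f=e_0^*+\sum_{s\text{ a leaf}}b_s.\tag{6}$$
This function is of class $\omega$. Let $\sigma(y)$ be the set of leaves $s$ with $y\in O_s$. It contains at most one node from each tree. If $\langle w_s,h\rangle=0$ for all $s\in\sigma(y)$, then
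$$f(y+th)-f(y)\le t\left(\langle e_0^*,h\rangle+\tfrac18\|h\|\right),\qquad t\ge0.\tag{7}$$
Indeed, a term with $s\in\sigma(y)$ increases by at most $\varepsilon_st\|h\|$, and every other term has its maximal value $0$ at $y$.

*Step 3. Choice of the data and proof of b).* Give each root the *rank* $\alpha+1$. If a node has rank $\beta+1$, give all its children rank $\beta$. If its rank is a nonzero limit ordinal $\beta$, give its children ranks strictly increasing to $\beta$. The nodes of rank $0$ are the leaves, and their descendants are not used. This construction ensures that
$$\text{if infinitely many children of }u\text{ have rank}<\beta,\text{ then }\operatorname{rank}u\le\beta.\tag{8}$$

Assume that $X$ is separable. Each $X\times nB^*$ is then separable and metrizable. Hence there is a sequence $(x_j,p_j)$ in $X\times X^*$ such that every pair $(x,x^*)$ is the limit of a subsequence.

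We choose the data at the roots successively. Let $F_j$ be the sum of $e_0^*$ and the terms of (6) belonging to $T_1,\dots,T_{j-1}$. There is an open ball $V_j\subset x_j+j^{-1}B$ on which $F_j$ is convex and Lipschitz and which contains no center of an earlier leaf. To find it, start with the interior of $x_j+j^{-1}B$ and treat the earlier trees one at a time. If the current open set meets $O_s$ for a leaf $s$ of the tree, intersect it with $O_s\setminus\{y_s\}$. Otherwise the terms of that tree already vanish on it.

By Mazur's theorem [13], a continuous convex function on an open convex subset of a separable Banach space is Gâteaux differentiable on a dense set. Let $z_j\in V_j$ be such a point for $F_j$, and let $q_j$ be the derivative there. Assign to the root of $T_j$ a closed ball in $V_j$ centered at $z_j$, and the functional $p_j-q_j$. This completes the definition of $f$.

Write $\partial F_j$ for the convex subdifferential on $V_j$. We claim that every node $u\in T_j$ of rank $\beta$ satisfies
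$$q+w_u\in L_\beta f(y_u)\quad\text{for some }q\in\partial F_j(y_u).\tag{9}$$

First let $u$ be a leaf. The other terms from $T_j$ vanish near $y_u$, and $w_u$ is a Fréchet subgradient of $b_u$ at $y_u$. If $s$ is a leaf of a later tree, then $y_u\notin Q_s$. Thus $b_s$ vanishes near $y_u$, and $|b_s(x)|\le\varepsilon_s\|x-y_u\|$ for all $x$. By dominated convergence, the sum of the later terms is $o(\|x-y_u\|)$. This proves (9) for $\beta=0$.

Suppose that (9) holds for the children of $u$. The corresponding subgradients of $F_j$ are bounded, so a subsequence converges weak* to some $q\in\partial F_j(y_u)$. By (5), we obtain (9) for $u$.

At the root, (9) reads $p_j\in L_{\alpha+1}f(z_j)$. Since $\|z_j-x_j\|\le1/j$, one more passage to the limit gives b).

If $X$ is nonseparable, use only $T_1$, and assign to its root the ball $B$ and the functional $-e_0^*$. The same induction applies with $q=e_0^*$ throughout, and gives $0\in L_{\alpha+1}f(0)$. The remaining steps apply to both cases.

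*Step 4. Directions along the pits.* Let $H$ be the linear space of vectors $\sum_ia_ie_i$ with $\sum_i|a_i|<\infty$. For a set $\sigma$ of nodes, put
$$N(\sigma)=\{h\in H:\langle w_s,h\rangle=0\text{ for all }s\in\sigma\}.$$
Call $\sigma$ a *selection* if it contains no root and at most one node from each tree. For a child $s$ of $u$, put $\widehat w_s=w_s/R_u$. By (4),
$$\widehat w_s=e_s^*+w_u/R_u,\qquad\|w_u/R_u\|\le\varepsilon_u.\tag{10}$$

Let $\sigma$ be a selection. Define an operator $\Lambda$ on $\ell_1(\sigma)$ by
$$(\Lambda a)_s=\Big\langle\widehat w_s,\sum_{v\in\sigma}a_ve_v\Big\rangle .$$
The nodes of $\sigma$ have distinct parents, so (10) gives $\|\Lambda-I\|\le1/8$ and $\|\Lambda^{-1}\|\le2$. For $h\in H$, the family $(\langle\widehat w_s,h\rangle)_{s\in\sigma}$ belongs to $\ell_1(\sigma)$. Let $a$ be its image under $\Lambda^{-1}$, and put $h'=h-\sum_{v\in\sigma}a_ve_v$. Then
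$$h'\in N(\sigma),\qquad\langle e_0^*,h'\rangle=\langle e_0^*,h\rangle,\qquad\|h'-h\|\le2\sum_{s\in\sigma}|\langle\widehat w_s,h\rangle|.\tag{11}$$
Taking $h=e_0$, we find in $N(\sigma)$ a vector of norm at most $5/4$ on which $e_0^*$ equals $1$. Consequently, every element of
$$A(\sigma)=\{p\in X^*:|\langle p-e_0^*,h\rangle|\le\tfrac14\|h\|\text{ for all }h\in N(\sigma)\}$$
has norm at least $4/5-1/4>1/2$.

Next let $\sigma_k$ be a sequence of selections, and let $\mathcal U$ be an ultrafilter on the indices. We define a limit set $\sigma$ by considering each tree separately.

(i) If the node of $\sigma_k$ in this tree equals a fixed $s$ for $\mathcal U$-almost all $k$, include $s$ in $\sigma$.

(ii) If (i) fails, but the parent of that node equals a fixed $u$ for $\mathcal U$-almost all $k$, include $u$.

(iii) Otherwise include no node of this tree.

We claim that
$$\lim_{\mathcal U}\operatorname{dist}(h,N(\sigma_k))=0\qquad\text{for every }h\in N(\sigma).\tag{12}$$
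By (11), it suffices to show that $\sum_{s\in\sigma_k}|\langle\widehat w_s,h\rangle|$ tends to zero. The term belonging to $T_j$ is at most
$$\sum_{v\in T_j}\big(|\langle e_v^*,h\rangle|+\varepsilon_v\|h\|\big),$$
and these bounds are summable over $j$. It is therefore enough to consider one tree.

In case (i) the term vanishes. In case (ii) it equals $|\langle e_s^*,h\rangle|$, and $s$ leaves every finite set along $\mathcal U$. In case (iii), either the term is absent for almost all $k$, or both $s$ and its parent leave every finite set, and (10) applies. This proves (12).

*Step 5. Proof of a).* For $\beta\le\alpha$, let $A_\beta$ be the union of the sets $A(\sigma)$ over all selections whose nodes have rank at most $\beta$. Applying (7) to $h$ and $-h$ gives
$$\partial^-_{1/8}f(y)\subset A(\sigma(y))\subset A_0\qquad(y\in X).$$
We show that
$$\operatorname{cl}\bigcup_{\gamma<\beta}A_\gamma\subset A_\beta\qquad(1\le\beta\le\alpha).\tag{13}$$

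Let $p$ be a limit point of a bounded sequence $p_k\in A(\sigma_k)$, where the nodes of $\sigma_k$ have rank less than $\beta$. Choose an ultrafilter along which $p_k\to p$, and form the limit set $\sigma$. By (8), its nodes have rank at most $\beta$. In particular, it contains no root and is a selection.

For $h\in N(\sigma)$, (12) provides vectors $h_k\in N(\sigma_k)$ converging to $h$ in norm along the ultrafilter. Since the $p_k$ are bounded, we may pass to the limit in $|\langle p_k-e_0^*,h_k\rangle|\le\|h_k\|/4$. Thus $p\in A(\sigma)$, which proves (13). Transfinite induction now gives $D_\alpha f(x)\subset A_\alpha$ for every $x$.

It remains to treat Clarke's gradient. Fix $x$. Let $\tau$ consist of the leaves $s$ with $x\in Q_s$ and the nodes $u$ of rank $1$ with $y_u=x$. Within one tree, the balls of the leaves are disjoint, they contain no center of a node of rank $1$, and distinct nodes have distinct centers. Since the roots have rank at least $2$, the set $\tau$ is a selection.

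Let $x'_k\to x$, and let $\sigma$ be the limit of $\sigma(x'_k)$ along a free ultrafilter. A node $s$ included in case (i) has $x\in Q_s$. A node $u$ included in case (ii) has rank $1$ by (8), and $x=y_u$ because the balls of its children shrink to $y_u$. Hence $\sigma\subset\tau$.

The sequence and the ultrafilter were arbitrary, so (12) gives
$$\lim_{y\to x}\operatorname{dist}(h,N(\sigma(y)))=0\qquad(h\in N(\tau)).$$
By (7), the right-hand side of (1) is at most $\langle e_0^*,h\rangle+\|h\|/8$ for these $h$. Therefore $\partial_Cf(x)\subset A(\tau)$. Assertion a) follows from the norm estimate in Step 4, and the theorem is proved.

## 3. THE SMALLEST ROBUST SUBDIFFERENTIAL

Theorem 1 shows that a robust construction cannot be reached in a fixed countable number of steps. We now define one directly. Write
$$d\varphi(y;h)=\liminf_{t\downarrow0,\ h'\to h}\frac{\varphi(y+th')-\varphi(y)}t .$$

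A *field* on a metric space $U$ assigns to each $y\in U$ a nonempty compact convex symmetric set $K(y)\subset X$, and is upper semicontinuous: for each $\eta>0$ we have $K(z)\subset K(y)+\eta B$ for all $z$ near $y$. Finite sums and positive multiples of fields are fields.

A field on an open set $U\subset X_\varphi$ is a *descent field for $\varphi$* if for every $y\in U$ there is an $h\in K(y)$ with $d\varphi(y;h)\le-1$. Define
$$D^\sharp\varphi(x)=\{x^*\in X^*:\ \varphi-x^*\text{ has no descent field on any neighborhood of }x\text{ in }X_\varphi\}.$$

**THEOREM 2.** In every Banach space, $D^\sharp$ has properties S1)–S4) and is contained in every subdifferential with these properties. If $X^*$ is norm separable, then for each $\varphi$ there is a countable ordinal $\alpha$ such that $D^\sharp\varphi(x)=L_\alpha\varphi(x)$ for all $x\in X_\varphi$.

Thus the absence of a descent field is the strongest necessary condition $0\in\partial\varphi(x)$ compatible with S1)–S4). No smoothness assumption such as Condition A of [1] is needed. By Corollary 2, in infinite dimensions the ordinal in the last assertion cannot be chosen independently of $\varphi$.

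The proof uses two lemmas.

**LEMMA 1.** Let $K\subset X$ be nonempty, compact, convex, and symmetric. If $d\varphi(y;h)>-1$ for all $h\in K$, then there is an equivalent norm $|\cdot|$ such that $|h|\le1$ on $K$ and $\varphi+|\cdot-y|$ has a local minimum at $y$.

**Proof.** Let $|\cdot|_k$ be the norm with closed unit ball $K+k^{-1}B$. If none of these norms works, there are points $z_k$ with $0<t_k=|z_k-y|_k\le1/k$ and $\varphi(z_k)<\varphi(y)-t_k$. A subsequence of $(z_k-y)/t_k$ converges to some $h\in K$. Then $d\varphi(y;h)\le-1$, a contradiction.

**LEMMA 2.** Let $U$ be a metric space, and let $G\subset U\times(X^*\setminus\{0\})$. Suppose that $G\cap(U\times nB^*)$ is closed in $U\times X^*$ for every $n$. Then there is a field $K$ on $U$ such that
$$\max_{h\in K(y)}\langle y^*,h\rangle>1\qquad\text{for all }(y,y^*)\in G.$$

**Proof.** Starting with $G_0=G$, we construct decreasing sets $G_n$ with the same closedness property, such that $\|y^*\|>n$ whenever $(y,y^*)\in G_n$.

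Suppose that $G_n$ is given, and fix $y\in U$. The set of $y^*\in(n+1)B^*$ with $(y,y^*)\in G_n$ is weak* compact and misses $nB^*$. Hence there is a finite set $F\subset X$ such that each of these $y^*$ exceeds $1$ at some point of $F$. If $n\ge1$, we may take $F\subset n^{-1}B$.

The same $F$ works for all points near $y$. Indeed, the pairs in $G_n\cap(U\times(n+1)B^*)$ for which it fails form a closed set, and the projection of this set to $U$ is closed because $(n+1)B^*$ is compact.

By paracompactness, we obtain a locally finite open cover $(W_{ni})_i$ of $U$ and finite sets $F_{ni}$ of the above kind, with $F_{ni}$ working throughout $W_{ni}$. Form $G_{n+1}$ by removing from $G_n$ all the open sets
$$W_{ni}\times\{y^*:\langle y^*,h\rangle>1\},\qquad h\in F_{ni}.$$
This completes the induction.

Let $K(y)$ be the closed convex hull of $0$ and all the sets $\pm F_{ni}$ for which $y$ belongs to the closure of $W_{ni}$. For each $\eta>0$, only finitely many generating vectors have norm greater than $\eta$. Hence $K(y)$ is compact.

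By local finiteness, if $z$ is near $y$, then every index $(n,i)$ with $n\le1/\eta$ that is used at $z$ is also used at $y$. The remaining generating vectors have norm at most $\eta$. Thus $K(z)\subset K(y)+\eta B$, and $K$ is a field. Every pair in $G$ is removed at some stage, which gives the required inequality.

**Proof of Theorem 2.** We begin with minimality. Let $\partial$ satisfy S1)–S4), and let $x^*\notin\partial\varphi(x)$. By S4), the set $U=\{y\in X_\varphi:x^*\notin\partial\varphi(y)\}$ is open, and Lemma 2 applies to
$$G=\{(y,y^*-x^*):y\in U,\ y^*\in\partial\varphi(y)\}.$$
The resulting field $K$ is a descent field for $\varphi-x^*$. Otherwise Lemma 1 and (2) would give a point $y\in U$ and an element $y^*\in\partial\varphi(y)$ with $|\langle y^*-x^*,h\rangle|\le1$ on $K(y)$, contrary to the choice of $K$. Hence $x^*\notin D^\sharp\varphi(x)$. Observe that this argument uses only (2) and S4), for the given function $\varphi$.

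We turn to the properties of $D^\sharp$. If $x^*\in\partial_0^-\varphi(x)$, then $d(\varphi-x^*)(x;\cdot)\ge0$. Therefore $\partial^-_0\varphi\subset D^\sharp\varphi$. This gives S2) and one inclusion in S1).

For the other inclusion, suppose that $\varphi$ is convex and $x^*$ is not a subgradient at $x$. There are $z\in X$ and $\delta>0$ such that $(\varphi-x^*)(z)\le(\varphi-x^*)(y)-\delta$ for all $y$ near $x$ in $X_\varphi$. By convexity, $K(y)=[-1,1](z-y)/\delta$ is a descent field for $\varphi-x^*$. This proves S1).

Next suppose that $K$ is a descent field for $\varphi-x^*$ near $x$, where $\varphi$ is again arbitrary, and fix $M>0$. On a smaller open neighborhood $U$ of $x$ we have $K(y)\subset K(x)+\eta B$, where $\eta(M+\|x^*\|)\le1/4$. Since $K(x)$ is compact, there is a weak* neighborhood $W$ of $x^*$ such that $|\langle p-x^*,h\rangle|\le1/4$ for $p\in W\cap MB^*$ and $h\in K(x)$. It follows that
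$$2K\text{ is a descent field on }U\text{ for every }\varphi-p,\quad p\in W\cap MB^*.\tag{14}$$
This proves S4).

For S3), subtracting a linear functional from $\varphi_1$ reduces the problem to the following claim: if $0\notin D^\sharp\varphi_1(x)+D^\sharp\varphi_2(x)$, then $\varphi=\varphi_1+\varphi_2$ has a descent field near $x$.

Let $M-1$ be a Lipschitz constant of $\varphi_2$ near $x$. Every $p\in MB^*$ satisfies $-p\notin D^\sharp\varphi_1(x)$ or $p\notin D^\sharp\varphi_2(x)$. Apply (14), take a finite subcover of $MB^*$, and add the corresponding fields. We obtain fields $K_1,K_2$ on open neighborhoods $U_1\subset X_{\varphi_1}$ and $U_2\subset X$ of $x$ such that, for each $p\in MB^*$,
$$K_1\text{ is a descent field for }\varphi_1+p,\quad\text{or}\quad K_2\text{ is a descent field for }\varphi_2-p.\tag{15}$$
We may assume that $\varphi_2$ is $(M-1)$-Lipschitz on $U_2$. We show that $4(K_1+K_2)$ is a descent field for $\varphi$ on $U_1\cap U_2$.

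Suppose that this fails at $y$. Lemma 1 gives a norm $|\cdot|$ and a closed ball $Q\subset U_2$ centered at $y$ such that $y$ minimizes $\varphi+|\cdot-y|$ on $Q$, and $|h|\le1/4$ on $K_1(y)\cup K_2(y)$. Choose a finite-dimensional subspace $E$ such that
$$2M\operatorname{dist}(h,E)+2|h|\le3/4\qquad(h\in K_1(y)\cup K_2(y)).\tag{16}$$
Take a Euclidean norm $\|\cdot\|_E\ge\|\cdot\|$ on $E$, and put
$$\rho_k(v)=\min_{e\in E}\big(M\|v-e\|+k\|e\|_E^2\big).$$
This function is nonnegative, convex, and $M$-Lipschitz. Moreover, $\rho_k(0)=0$ and $\rho_k(v)\ge M\|v\|-M^2/(4k)$. The parallelogram identity gives
$$\rho_k(v+e)+\rho_k(v-e)-2\rho_k(v)\le2k\|e\|_E^2\qquad(e\in E).$$
Thus $\rho_k$ is differentiable along $E$. For every subgradient $p$ at $v$, its directional derivative therefore satisfies
$$\rho_k'(v;h)\le\langle p,h\rangle+2M\operatorname{dist}(h,E).\tag{17}$$

On $Q\times Q$ consider
$$\Phi_k(z_1,z_2)=\varphi_1(z_1)+\varphi_2(z_2)+\rho_k(z_1-z_2)+2|z_1-y|.$$
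We have $\Phi_k(y,y)=\varphi(y)$ and
$$\Phi_k(z_1,z_2)\ge\varphi(y)+\|z_1-z_2\|+|z_1-y|-M^2/(4k).$$
Ekeland's principle [14] gives a pair $(z_{1k},z_{2k})$ at which $\Phi_k\le\varphi(y)$ and which minimizes
$$\Phi_k(z_1,z_2)+k^{-1}(\|z_1-z_{1k}\|+\|z_2-z_{2k}\|).$$
The lower estimate for $\Phi_k$ shows that $z_{1k},z_{2k}\to y$. Also $\varphi_1(z_{1k})\le\varphi(y)-\varphi_2(z_{2k})$, so lower semicontinuity gives $z_{1k}\to y$ in $X_{\varphi_1}$.

Let $p_k\in MB^*$ be a subgradient of $\rho_k$ at $z_{1k}-z_{2k}$. For large $k$, both points are interior to $Q$. Varying them separately and using (17), we obtain
$$d(\varphi_1+p_k)(z_{1k};h)\ge-2M\operatorname{dist}(h,E)-2|h|-\|h\|/k,$$
$$d(\varphi_2-p_k)(z_{2k};h)\ge-2M\operatorname{dist}(h,E)-\|h\|/k.$$
By (16) and upper semicontinuity, for large $k$ the right-hand sides exceed $-1$ on $K_1(z_{1k})$ and $K_2(z_{2k})$, respectively. This contradicts (15) and proves S3).

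Finally, let $X^*$ be norm separable, and let $\Gamma_\beta$ be the graph of $L_\beta\varphi$. Denote by $C_{\beta n}$ the closure of $\Gamma_\beta\cap(X_\varphi\times nB^*)$. The spaces $X_\varphi\times nB^*$ are separable and metrizable, so $\Gamma_{\beta+1}=\bigcup_nC_{\beta n}$.

In a space with a countable base, an increasing family of closed sets indexed by the countable ordinals is eventually constant. Hence $\Gamma_{\alpha+1}=\Gamma_\alpha$ for some countable $\alpha\ge1$, and $L_\alpha\varphi$ satisfies S4). In an Asplund space, (2) holds with $L_1\varphi$ in place of $\partial\varphi$, by the sum rule of [6]. It therefore holds with $L_\alpha\varphi$ as well. The minimality argument gives $D^\sharp\varphi\subset L_\alpha\varphi$, and (3) gives the reverse inclusion. The theorem is proved.

## 4. THE COMPLEXITY OF ROBUST NECESSARY CONDITIONS FOR AN EXTREMUM

The definition of $D^\sharp$ quantifies over all fields. We show that in infinite dimensions it cannot be replaced by a Borel condition on the function. The argument also applies to larger subdifferentials, provided that they recognize the following strong form of nonoptimality.

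S5) Suppose that $\varphi$ is continuous, and that there is a compact set $K\subset X$ such that for each $y\in X$ some $h\in K$ satisfies $\varphi(y+th)\le\varphi(y)-t$ for all $t\ge0$. Then $0\notin\partial\varphi(x)$ for every $x$.

The subdifferential $D^\sharp$ has this property, since the closed convex hull of $K\cup(-K)$ is a constant descent field.

**THEOREM 3.** On every infinite-dimensional Banach space there is a family $\mathcal F$ of functions of class $\omega$, compact in the metric of uniform convergence, with the following property. For every subdifferential satisfying S1)–S3), S4′), and S5), the set
$$\{f\in\mathcal F:0\in\partial f(0)\}$$
is not analytic, and hence is not Borel.

**Proof.** Carry out Steps 1 and 2 of the proof of Theorem 1 for the single tree $T_1$, assigning to its root the ball $B$ and the functional $-e_0^*$. These data will be fixed, and only the leaves will vary.

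The subtrees $\Theta\subset T_1$ containing the root form a compact metrizable space in the product topology. Those without an infinite branch form a nonanalytic subset of it [15, Sec. 27].

Given $\Theta$, let $\widetilde\Theta$ consist of the sequences that dominate, coordinate by coordinate, a member of $\Theta$ of the same length. This is again a tree. By König's lemma, it has an infinite branch exactly when $\Theta$ does. Take as leaves the nodes outside $\widetilde\Theta$ whose parents belong to $\widetilde\Theta$, and let $f_\Theta$ be the function (6).

Whether a given node is a leaf depends on only finitely many coordinates of $\Theta$. Since $|b_s|\le\varepsilon_s$, the map $\Theta\mapsto f_\Theta$ is continuous for uniform convergence. Let $\mathcal F$ be its image. It suffices to prove that $0\in\partial f_\Theta(0)$ exactly when $\Theta$ has no infinite branch.

Suppose that there is no infinite branch. For every leaf $s$, the functional $e_0^*+w_s$ is a Fréchet subgradient of $f_\Theta$ at $y_s$, so it belongs to $\partial f_\Theta(y_s)$ by (3). Every child of a node of $\widetilde\Theta$ either is a leaf or belongs to $\widetilde\Theta$. By (5), S4′), and induction on this well-founded tree,
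$$e_0^*+w_u\in\partial f_\Theta(y_u)\qquad(u\in\widetilde\Theta).$$
At the root this gives $0\in\partial f_\Theta(0)$.

Now suppose that $(n_1,n_2,\dots)$ is an infinite branch of $\Theta$. Let $C$ consist of $e_0$ and all vectors $e_0+e_v/R_u$, where $v=(v_1,\dots,v_i)$ satisfies $v_i<n_i$ and $u$ is its parent. Each $u$ occurs only finitely often, and $1/R_u\le\varepsilon_u$. Hence $C$ is compact and lies in $2B$.

Every leaf $s$ has $s_i<n_i$ for some $i$, since otherwise it would belong to $\widetilde\Theta$. For $v=(s_1,\dots,s_i)$ and its parent $u$, formula (4) gives
$$\langle w_s,e_0+e_v/R_u\rangle=-1+1=0.$$
The set $\sigma(y)$ contains at most one leaf. Thus for each $y$ there is an $h\in C$ with $\langle e_0^*,h\rangle=1$ and $\langle w_s,h\rangle=0$ for $s\in\sigma(y)$. By (7),
$$f_\Theta(y-2th)\le f_\Theta(y)-\tfrac32t\qquad(t\ge0).$$
Property S5), with $K=-2C$, gives $0\notin\partial f_\Theta(0)$. The theorem is proved.

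**Remark.** Property 5) of [1], read literally, allows the bound on a sequence of subgradients to depend on the neighborhood. In infinite dimensions this is already incompatible with S1), by the phenomenon found in [8]. Index part of the biorthogonal system by pairs $(j,k)$ of positive integers, and consider the closed convex set
$$\Omega=\{x:\langle e_0^*+je_{jk}^*,x\rangle\le1\text{ for all }j,k\}.$$
The functional $e_0^*+je_{jk}^*$ is normal to $\Omega$ at $e_{jk}/j$. For each fixed $j$, these functionals are bounded and converge to $e_0^*$. The literal property would therefore make $e_0^*$ normal to $\Omega$ at $0$, although $e_0\in\Omega$. This is why Theorem 2 is stated with S4).

## LITERATURE CITED

1. A. Ya. Kruger, "Generalized differentials of nonsmooth functions, and necessary conditions for an extremum," Sib. Mat. Zh., 26, No. 3, 78-90 (1985).
2. A. D. Ioffe, "Approximate subdifferentials and applications. I. The finite-dimensional theory," Trans. Am. Math. Soc., 281, No. 1, 389-416 (1984).
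3. A. D. Ioffe, "Approximate subdifferentials and applications. III. The metric theory," Mathematika, 36, No. 1, 1-38 (1989).
4. A. D. Ioffe, "On the theory of subdifferentials," Adv. Nonlinear Anal., 1, No. 1, 47-120 (2012).
5. J. M. Borwein and S. Fitzpatrick, "Weak* sequential compactness and bornological limit derivatives," J. Convex Anal., 2, 59-67 (1995).
6. B. S. Mordukhovich and Y. Shao, "Nonsmooth sequential analysis in Asplund spaces," Trans. Am. Math. Soc., 348, No. 4, 1235-1280 (1996).
7. B. S. Mordukhovich, Variational Analysis and Generalized Differentiation. I: Basic Theory, Springer, Berlin (2006).
8. J. M. Borwein, S. Fitzpatrick, and R. Girgensohn, "Subdifferentials whose graphs are not norm × weak* closed," Can. Math. Bull., 46, No. 4, 538-545 (2003).
9. M. I. Ostrovskii, "Weak* sequential closures in Banach space theory and their applications," in: General Topology in Banach Spaces, Nova Science, New York (2001), pp. 21-34.
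10. F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, and P. R. Wolenski, Nonsmooth Analysis and Control Theory, Springer, New York (1998).
11. R. T. Rockafellar, "Generalized directional derivatives and subgradients of nonconvex functions," Can. J. Math., 32, No. 2, 257-280 (1980).
12. J. Diestel, Sequences and Series in Banach Spaces, Springer, New York (1984).
13. R. R. Phelps, Convex Functions, Monotone Operators and Differentiability, 2nd ed., Springer, Berlin (1993).
14. I. Ekeland, "On the variational principle," J. Math. Anal. Appl., 47, No. 2, 324-353 (1974).
15. A. S. Kechris, Classical Descriptive Set Theory, Springer, New York (1995).
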